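# The Price of Stratification

Claude

*Autonomous unpublished manuscript*

Stratified sortition makes similar citizens compete for the same seat, so that no two citizens are positively correlated. Many other sampling algorithms share this property, and we determine how much better they can be. Suppose that $k\ge2$ representatives are drawn with equal probabilities from $n=ks$ agents, where $s\ge2$ is an integer. For every algorithm without positive pairwise correlations, some lottery over stratifications has at most $O(\log\min\{k,s\})$ times its variance, simultaneously for all groups and all real-valued features. For every $k$ and $s$, this factor is optimal up to an absolute constant, even for groups. The main tool is an approximate max-flow min-cut theorem for flows that are conserved only modulo $s$.

## 1 INTRODUCTION

What does the organizer of a citizens' panel give up by insisting on strata? Their appeal is clear: the population is divided, each part draws its representative, and anyone can follow the procedure. But there are many other ways to give every citizen the same chance.

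Benadè, Gölz, and Procaccia [2] compare such procedures by the variance in the number of seats won by an unknown group. They prove that stratification is never much worse than uniform sampling, and that no fair algorithm dominates another. Neither result says that stratification comes close to what a better-designed algorithm could achieve.

Their closing discussion distinguishes two ways of lowering variance: correlating similar agents negatively, as strata do, and correlating opposite agents positively. Strata cannot imitate the second. Take four agents $00,01,10,11$ and flip a coin between the panels $\{00,11\}$ and $\{01,10\}$. Both bits are represented with zero variance, which no lottery over divisions into two pairs achieves.

The first way is easily mistaken for stratification itself. Yet negative correlations can link each citizen to an individual circle of similar people, and these circles need not form a partition. We therefore ask:

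> How much can negative correlation achieve that stratification cannot?

### 1.1 Our Approach and Results

We assume throughout that $n=ks$ for integers $k,s\ge2$. The *price of stratification* is the smallest factor within which every fair, negatively correlated algorithm can be matched, on all groups at once, by a lottery over stratifications. Our main result (Theorems 4.3 and 4.4) is that this price is
$$\Theta(\log\min\{k,s\}).$$
The upper bound also covers real-valued features. By averaging, it implies that for any prior over the hidden group, a single stratification has expected variance within this factor of the best negatively correlated algorithm. For $s=2$, the price is exactly one.

The price comes from rounding. A community whose size is not a multiple of $s$ must share a stratum with outsiders, and moving these leftover agents is a flow problem modulo $s$. The covariances of a competing algorithm supply capacities that satisfy the natural cut condition for this problem. We prove that the condition yields a flow whose cost exceeds that of the capacities by a factor of $O(\log s)$, however large the network (Theorem 4.1).

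### 1.2 Related Work

Nonpositive pairwise correlation is a classical condition in survey sampling, where it makes the Sen–Yates–Grundy variance estimator nonnegative [17]. In experimental design, Bai [1] optimizes over stratifications, and Morrison and Owen [13] over more general correlated assignments. De Azevedo and Gölz [4] study correlations and the variance of unknown groups in sortition with quotas. We know of no earlier bound on the price defined above.

For $s=2$, our flow problem is the $T$-join problem [6]. For general $s$, the best guarantees we know from earlier work are a factor $s$, from the forests of Goemans and Williamson [9], and a factor logarithmic in the number of points, from tree embeddings [7, 10]. The latter gives our $O(\log k)$ bound. The $O(\log s)$ bound improves exponentially on the former.

We borrow moat growing from [9], region growing from Leighton and Rao [12], clustering from facility location [16], and the minimax step from Räcke [14]. Lemma 5.2 is in the spirit of tangles [15] and of the theorem that graphs of linear growth have bounded treewidth [3]. Khot and Naor [11] used linear codes to prove lower bounds for transport on the hypercube, as we do.

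## 2 PRELIMINARIES

A *sampling algorithm* $\mathcal A$ is a distribution over $k$-subsets of $N=[n]$ that selects each agent with probability $1/s$. Let $A_x$ indicate the selection of $x$. For a group $M\subseteq N$ and a feature $f$ on $N$, write $A_M=\sum_{x\in M}A_x$ and $A_f=\sum_x f(x)A_x$.

For $x\ne y$, put $w_{xy}=-\mathrm{Cov}(A_x,A_y)\le 1/s^2$. The algorithm is *negatively correlated* if all $w_{xy}\ge0$. As the panel size is fixed, $\sum_{y\neq x}w_{xy}=\frac1s(1-\frac1s)$, and
$$\mathrm{Var}(A_f)=\sum_{x<y}w_{xy}\,\|f(x)-f(y)\|^2. \tag{1}$$
For vector-valued $f$, variance means the sum of the variances of the coordinates.

Let $\langle a\rangle$ be the distance from $a$ to the nearest multiple of $s$. An integer random variable whose mean has fractional part $g$ has variance at least $g(1-g)$. Hence
$$\mathrm{Var}(A_M)\ge \langle |M|\rangle/(2s). \tag{2}$$

A *stratification* partitions $N$ into $k$ strata of size $s$ and draws one agent from each, uniformly and independently. A *stratified algorithm* $\mathcal S$ is a lottery over stratifications. All stratifications have the same means, so variances are linear in the lottery.

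This class contains uniform sampling. Since $k$ divides $n$, it also contains every block-rounding algorithm of [2]: shuffle each of its strata, line up the agents, and cut the line into blocks of size $s$.

For capacities $c$ on the edges of a graph, $c(\delta U)$ denotes the total capacity of the edges leaving $U$. For a function $b$ on the vertices, $b(U)=\sum_{v\in U}b(v)$.

## 3 WARMING UP WITH PAIRS

When half of the population is selected, stratification costs nothing.

**PROPOSITION 3.1.** *If $s=2$, every negatively correlated algorithm has the same covariance matrix as some stratified algorithm.*

PROOF. The weights $4w_{xy}$ are nonnegative and sum to one at each agent. By Eq. (2), they sum to at least one across the boundary of each odd set. By Edmonds' theorem [5], such weights are a convex combination of perfect matchings. The stratification given by a matching has $w_{xy}=1/4$ on its pairs and $w_{xy}=0$ elsewhere. □

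This already fails for triples.

*Example 3.2.* Let $N=\mathbb Z_6$ and $k=2$, and select $\{x,y\}$ with probability $\frac19\sin^2(\pi(x-y)/6)$. This algorithm is negatively correlated. Each of the groups $\{0,1,2\}$, $\{1,2,3\}$, $\{2,3,4\}$ has variance $5/18$. A stratification gives variance $4/9$ to at least two of them. So every stratified algorithm gives one of them variance at least $8/27>5/18$.

## 4 MAIN RESULT: THE PRICE OF STRATIFICATION

### 4.1 Rounding as a Flow

Give each point $v$ of a metric space an integer *charge* $b(v)$. An integer flow $F$ between the points *solves* $b$ if its net outflow at each $v$ is congruent to $b(v)$ modulo $s$. Its cost is $\sum_{u<v}|F_{uv}|\,d(u,v)$.

**THEOREM 4.1.** *Let $(V,d)$ be a finite metric space and let $s\ge2$. Suppose that charges $b$ and capacities $c_{uv}\ge0$ satisfy*
$$\langle b(U)\rangle\le c(\delta U)\qquad\text{for all }U\subseteq V. \tag{3}$$
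*Then some flow solves $b$ at cost $O\big(\log(1+\min\{|V|,s\})\big)\sum_{u<v}c_{uv}\,d(u,v)$.*

The bound in terms of $|V|$ is quick. By [7, 10], there is a tree on $V$ whose path metric satisfies $d_T\ge d$ and $\sum c\,d_T\le O(\log(1+|V|))\sum c\,d$. Across each tree edge, send the residue of least absolute value of the charge below it. By Eq. (3), this costs at most $\sum c\,d_T$. The bound in terms of $s$ is proved in Section 5.

A flow may call for a negative number of strata at some point, and it may move agents along long paths. The next lemma repairs both defects.

**LEMMA 4.2.** *Consider a rooted forest in which every vertex has at least $s/2$ residents and every component has a multiple of $s$. Let $g_u\in\{0,\dots,s-1\}$ be the population of the subtree of $u$ modulo $s$, and let $\lambda_u\ge 0$ be the cost of moving one agent across the edge above $u$. The agents can be moved so that each vertex holds a multiple of $s$, each agent crosses at most three edges, and the total cost is at most $3\sum_u\lambda_u\langle g_u\rangle$.*

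PROOF. We work upward. After $u$ is processed, all agents of its subtree are settled in groups of $s$, except for $g_u$ leftovers at $u$. We maintain that the leftovers are residents of $u$ or of its children, and that at least $\min\{g_u,s/2\}$ are residents of $u$.

At a vertex $v$, form a pool from its residents and the leftovers of all children $u$ with $g_u\le s/2$. Order the other children $u_1,u_2,\dots$ by increasing $\lambda$. Add the leftovers of the first $j$ of them to the pool, where $j\ge0$ is minimal such that the pool has at least $\sum_{i>j}(s-g_{u_i})$ agents. If $j\ge1$, minimality gives $js/2<\sum_{i\ge j}(s-g_{u_i})$. These additions therefore cost at most
$$js\lambda_{u_j}\le2\sum_{i\ge j}\lambda_{u_i}\langle g_{u_i}\rangle.$$

The pool exceeds $\sum_{i>j}(s-g_{u_i})$ by a nonnegative number congruent to $g_v$. Reserve $g_v$ leftovers, taking residents of $v$ first and residents of its children next. No others are needed: if a grandchild's resident is in the pool, then so are at least $s/2$ residents of a child and at least $s/2$ residents of $v$.

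Send $s-g_{u_i}$ agents down to each $u_i$ with $i>j$, and settle the rest at $v$. Every agent moves up at most twice and down at most once. Apart from the additions above, each edge $u$ costs at most $\lambda_u\langle g_u\rangle$. □

### 4.2 Variance Upper Bound

**THEOREM 4.3.** *There is an absolute constant $C$ with the following property. Let $n=ks$ with $k,s\ge2$, and let $\mathcal A$ be negatively correlated. Then some stratified algorithm $\mathcal S$ satisfies, for all $f:N\to\mathbb R$,*
$$\mathrm{Var}(S_f)\le C\log(\min\{k,s\})\,\mathrm{Var}(A_f).$$

PROOF. Write $\kappa=\log\min\{k,s\}$. First fix a vector-valued $f$ and put $\mathcal E=\mathrm{Var}(A_f)$. We place each agent $x$ at $f(x)$ and find one stratification of variance $O(\kappa)\mathcal E$.

*Forming towns.* Let $q_x(y)=sw_{xy}$ for $y\ne x$ and $q_x(x)=1/s$. This is a probability vector with entries at most $1/s$. Put $r_x^2=\sum_yq_x(y)\|f(x)-f(y)\|^2$, so that $\sum_xr_x^2=2s\mathcal E$. By Markov's inequality, at least $s/2$ agents lie within distance $\sqrt2\,r_x$ of $x$.

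Go through the agents by increasing $r_x$, and make $x$ a center unless an earlier center lies within distance $3r_x$. Let $h(x)$ be the position of a center nearest to $x$. The agents assigned to one center form a *town*. The town of a center $x$ includes everyone within distance $\sqrt2\,r_x$ of it. So each town has at least $s/2$ agents, and there are at most $2k$ towns. Moreover,
$$\sum_x\|f(x)-h(x)\|^2\le18s\mathcal E,$$
$$\sum_{x<y}w_{xy}\|h(x)-h(y)\|^2\le3\mathcal E+\frac3s\sum_x\|f(x)-h(x)\|^2\le57\mathcal E.$$

*Forming strata.* Let the charge of a town be its size. Let the capacity between two towns be $2s$ times the sum of the $w_{xy}$ between them. Eqs. (1) and (2) give Eq. (3).

Give each pair of towns a length equal to the squared distance between their centers, and apply Theorem 4.1 to the resulting shortest-path metric. We obtain a flow of cost $O(\kappa)s\mathcal E$ in these lengths. Among flows with the same net outflows, a basic optimal one is supported on a forest. Each component has a multiple of $s$ agents, and the edge above $u$ carries at least $\langle g_u\rangle$.

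Apply Lemma 4.2, and let $h'(x)$ be the final position of $x$. Each agent crosses at most three edges, so $\sum_x\|h(x)-h'(x)\|^2=O(\kappa)s\mathcal E$. Divide the agents at each position into strata. Since a mean minimizes the sum of squared distances, this stratification has variance at most
$$\frac1s\sum_x\|f(x)-h'(x)\|^2=O(\kappa)\mathcal E.$$

*One lottery for all features.* Every positive semidefinite matrix $Q$ is the Gram matrix of some $f$. Thus, for each such $Q$ of trace one, some stratification satisfies $\mathrm{tr}\big(Q(\mathrm{Cov}(\mathcal S)-C\kappa\,\mathrm{Cov}(\mathcal A))\big)\le0$. By the minimax theorem, one lottery satisfies this for all such $Q$. Taking $Q$ of rank one proves the theorem. □

### 4.3 A Matching Lower Bound

**THEOREM 4.4.** *There is an absolute constant $c_0>0$ with the following property. For all $k,s\ge2$, there is a negatively correlated algorithm $\mathcal A$ on $ks$ agents such that every stratified algorithm $\mathcal S$ has a group $M$ with*
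$$\mathrm{Var}(S_M)\ge c_0\log(\min\{k,s\})\,\mathrm{Var}(A_M)>0.$$

We entitle every town on a hypercube to a small fraction of an extra seat. An error-correcting code awards these seats, and rare perturbations remove the positive correlations that the code creates.

PROOF. Singletons give ratio one, so we may assume that $\min\{k,s\}$ is large. Let $m$ be the largest even integer with $3\cdot2^m\le\min\{k,s\}$, and put $q=2^{m/2}$. A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}$ points.

*The population.* Town $v\in\mathbb F_2^m$ has $n_v=sB_v+a_v$ agents. Here the $B_v\ge2$ are integers summing to $k-q$, and the $a_v\in\{\lfloor s/q\rfloor,\lceil s/q\rceil\}$ sum to $sq$. Put $\delta_v=a_v/s-1/q$. Then $|\delta_v|\le1/s$ and $\sum_v\delta_v=0$.

*The algorithm.* Draw $K_v=B_v+I_v+J_v+Y_v$ agents uniformly from town $v$, where $I,J,Y$ are the following independent vectors. Write $\chi_\omega(v)=(-1)^{\omega\cdot v}$, and let $|\omega|$ be the Hamming weight.

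- Choose a subspace $W$ of dimension $m/2$, uniformly among those with no nonzero vector of weight at most $m/10$. By a union bound, at least half of all subspaces of this dimension qualify. Let $I$ indicate a uniform coset of $W^\perp$. Then $\sum_vI_v=q$, $\mathbb E I_v=1/q$, and
$$\mathrm{Cov}(I)=\sum_{\omega\ne0}\alpha_\omega\chi_\omega\chi_\omega^{\top},\qquad\alpha_\omega=\mathbb P[\omega\in W]/q^2.$$
Here $\alpha_\omega\le2/q^3$, and $\alpha_\omega=0$ if $|\omega|\le m/10$.
- For $\omega\neq0$, put $\lambda_\omega=20(|\omega|+1)/(mq^3)\ge\alpha_\omega$. These numbers sum to at most $20/q\le1/2$. Let $J$ equal each of $\pm\chi_\omega$ with probability $(\lambda_\omega-\alpha_\omega)/2$, and zero otherwise.
- With probability $\sum_v\delta_v^+\le q^2/s\le 1$, let $Y$ move one seat from a town drawn proportionally to $\delta^-$ to a town drawn proportionally to $\delta^+$. Otherwise let $Y=0$.

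We have $0\le K_v\le n_v$, $\sum_vK_v=k$, and $\mathbb EK_v=n_v/s$, so this is a sampling algorithm.

For towns $u\ne v$,
$$\mathrm{Cov}(K_u,K_v)\le\sum_{\omega\ne0}\lambda_\omega\chi_\omega(u+v)+\frac1{s^2}
=-\frac{20}{mq^3}\Big(1+\frac{q^2}2\mathbf 1\big[|u+v|=1\big]\Big)+\frac1{s^2}\le0,$$
since $s\ge q^2$. Two agents of the same town have nonpositive covariance exactly when $\mathrm{Var}(K_v)\le(1-1/s)\mathbb EK_v$. This holds because $\mathrm{Var}(K_v)\le1$ and $\mathbb EK_v\ge2$. Thus $\mathcal A$ is negatively correlated.

Let $M_i$ consist of the agents in towns with $v_i=0$. Then $0<\mathrm{Var}(A_{M_i})\le\lambda_{e_i}q^4/4+1=10q/m+1$, so
$$\sum_{i=1}^m\mathrm{Var}(A_{M_i})\le11q. \tag{4}$$

*Stratifications do worse.* For a stratification, $\sum_i\mathrm{Var}(S_{M_i})$ is $1/s^2$ times the sum of the Hamming distances over unordered pairs sharing a stratum. Center each stratum at a member with least total distance to the others. Let $R$ be $1/s$ times the total distance from agents to their centers. Then $\sum_i\mathrm{Var}(S_{M_i})\ge R/2$.

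Let $\xi_v$ be $n_v/s$ minus the number of centers in town $v$. Then $R\ge\sum_v\varphi(v)\xi_v$ for every 1-Lipschitz $\varphi$. The $\xi_v$ sum to zero, and each has fractional part in $[1/(2q),1/2]$. Put $Z=\{v:\xi_v<0\}\neq\emptyset$.

If $|Z|\ge mq$, the choice $\varphi=-\mathbf 1_Z$ gives $R\ge mq/2$. Otherwise, at most $mq\,2^{0.47m}\le q^2/2$ towns lie within distance $m/10$ of $Z$. The choice $\varphi=\mathrm{dist}(\cdot,Z)$ then gives $R\ge mq/40$.

Hence every stratification, and so every lottery, has $\sum_i\mathrm{Var}(S_{M_i})\ge mq/80$. By Eq. (4), some $M_i$ has ratio at least $m/880$. □

It follows that the logarithm in Theorem 4.1 cannot be improved either.

## 5 FLOWS MODULO $s$

We now prove the $O(\log s)$ bound of Theorem 4.1. Cutting the network at every distance scale would incur a loss at every scale. We avoid this by showing that, where capacity is sparse, Eq. (3) implies an ordinary cut condition, so one ordinary flow handles all scales together. Dense regions are removed one at a time and pay for their own removal.

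Fix
$$L=\ln(1000s),\qquad\theta=\frac{s}{10^4L},\qquad\sigma=\frac\theta4,\qquad\beta=\frac{\sigma}{25}.$$

We use two facts about flows.

- By Gale's theorem [8], if $|b(U)|\le a\,c(\delta U)$ for all $U$ avoiding a designated sink, then a flow with $|F_e|\le a\,c_e$ carries all charges to the sink. Integer charges that can be moved by a real flow can be moved by an integer flow at no greater cost.
- *Gluing* two points $x,y$, that is, adding a link of length zero, lowers the optimal cost by at most $\frac s2d(x,y)$. Indeed, the flow on that link can be reduced modulo $s$.

### 5.1 Carving Balls

Consider a loopless multigraph with positive capacities $c_e$ and positive lengths $\ell_e$, and regard its edges as intervals. A piece of an edge has *volume* equal to its length times the capacity.

For a vertex set $Z$, let $\mathrm{vol}(Z,r)$ be the volume within distance $r$ of $Z$, and let $Z_r$ be the set of vertices within that distance. Let $\partial(Z,r)$ be the right derivative of the piecewise linear function $\mathrm{vol}(Z,\cdot)$.

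Every edge touching $Z_r$ either lies inside the ball or contributes to $\partial(Z,r)$. In particular, $c(\delta Z_r)\le\partial(Z,r)$. In the subgraph induced on $Z_r$, the volume around $Z$ grows at rate at most $\partial(Z,r)$ beyond radius $r$.

**LEMMA 5.1.** *Let $K$ be a vertex set and $\rho>0$, and suppose that $\mathrm{vol}(v,2\rho)\le s\rho$ for all $v\in K$. Then $K$ can be partitioned into* cells *and a* remainder, *such that the edges between these sets have total capacity at most*
$$\frac L\rho\sum_{e\subseteq K}c_e\min\{\ell_e,4\rho\}.$$
*The remainder can be partitioned into* crumbs, *each joined to the rest of the remainder by capacity at most $1/1000$. Each cell or crumb lies in a ball of radius $2\rho$ around a vertex, in the subgraph induced on $K$.*

PROOF. Work in the subgraph induced on the vertices of $K$ not yet removed. Suppose that some $v$ has $\mathrm{vol}(v,\rho)\ge\rho/1000$. Then $\ln\mathrm{vol}(v,\cdot)$ increases by at most $L$ on $[\rho,2\rho]$, so some $r\in[\rho,2\rho)$ has $\partial(v,r)\le(L/\rho)\mathrm{vol}(v,r)$. Remove the vertices of this ball as a cell. Each edge is charged at most once, for a length of at most $4\rho$.

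When no such $v$ remains, every vertex lies in a ball of radius less than $\rho$ whose cut in the remainder is at most $1/1000$. Cuts satisfy
$$c(\delta(X\setminus X'))+c(\delta(X'\setminus X))\le c(\delta X)+c(\delta X').$$
So whenever two of these sets intersect, one can be replaced by its difference with the other without violating the bound. Repeating this yields the crumbs. □

### 5.2 Tame Sets

Let $G$ be a capacitated multigraph with integer charges $|b(v)|\le s/2$ satisfying Eq. (3). We define *tame* vertex sets recursively. A set $P$ is tame if $c(\delta P)\le\theta$ and one of the following holds:

- $P$ is a single vertex.
- $P$ can be partitioned into at least two tame sets such that the graph obtained from $G[P]$ by contracting them admits positive lengths with $\mathrm{vol}(v,r)\le\theta r$ for all vertices $v$ and all $r$.

Contracting a set of vertices disjoint from $P$ does not affect the tameness of $P$. The constant in the next lemma does not depend on the depth of the recursion.

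**LEMMA 5.2.** *If $P$ is tame and $U\subseteq P$, then $|b(U)|\le2c(\delta U)$.*

PROOF. Put $\gamma=s/100$ and $\psi(x)=\max\{x,2x-4\gamma\}$. Suppose that the lemma fails, and let $U\subseteq P$ be inclusion-minimal with $|b(U)|>\psi(c(\delta U))$. By Eq. (3), $|b(U)|>s/2$. By symmetry, assume that $b(U)>50\gamma$.

Call a vertex set $X$ *low* if $c(\delta X)\le\gamma$. For a low set $X$, the charges of $U\cap X$ and $U\setminus X$ cannot both exceed $4\gamma$ in absolute value. Otherwise minimality would force both of their cuts to exceed $4\gamma$, and would give
$$|b(U)|\le2\big(c(\delta U)+2\gamma\big)-8\gamma\le\psi(c(\delta U)).$$
So a low set either has $|b(U\cap X)|\le4\gamma$ or has $b(U\cap X)>46\gamma$. In the latter case call it *big*.

This has the following consequence.

(∗) *If a big set is partitioned into pieces such that every union of at most $4\gamma+1$ pieces is low, then some piece is big.*

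Indeed, otherwise collect pieces $X$ with $b(U\cap X)>0$ until these charges total more than $4\gamma$. Charges are integers, so this takes at most $4\gamma+1$ pieces. Their union is low and meets $U$ in charge in $(4\gamma,8\gamma]$, which is impossible.

The set $P$ is tame and big. Let $Q$ be an inclusion-minimal tame big set. It is not a single vertex $v$, since then $|b(v)|\le c(\delta v)\le\theta$. Work in the contracted graph that certifies the tameness of $Q$. Call a ball around one of its vertices *good* if its vertex set is big and has cut at most $2\theta$ in this graph. By (∗), some connected component is big, so good balls exist. Take a good ball of least radius, and call this radius $8\rho$. Minimality of $Q$ gives $\rho>0$.

Apply Lemma 5.1 to its vertex set. The carved edges have capacity at most $(L/\rho)\cdot12\theta\rho$. In $G$, any union of at most $4\gamma+1$ cells and crumbs therefore has cut at most
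$$\theta+2\theta+12\theta L+(4\gamma+1)/1000\le\gamma/2,$$
where we used $\gamma\ge1/50$. By (∗), some cell or crumb $X$ is big. It lies within distance $2\rho$ of a vertex $u$.

By averaging, some $r\in[2\rho,4\rho)$ has $\partial(u,r)\le2\theta$. Let $X'\supseteq X$ be the vertex set of this ball. Its cut in $G$ is at most $3\theta\le\gamma/2$, so both $X'$ and $X'\setminus X$ are low. Hence $b(U\cap X')>46\gamma-4\gamma$, and $X'$ is big. This is a good ball of smaller radius, a contradiction. □

### 5.3 Finding a Region

Our induction maintains two graphs: the network $G$ in which charges remain to be routed, and a coarser graph $H$ whose volume pays for removals. A *state* consists of the following.

1. A multigraph $G$ with positive capacities and integer charges $|b(v)|\le s/2$ satisfying Eq. (3). Its vertices are placed in a finite pseudometric space with distance $d$.
2. A partition of its vertices into *parts*. Each part $P$ has a center $o_P$ in the space and a number $\tau_P\ge0$.
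3. Positive lengths on the graph $H$ obtained by contracting the parts and deleting loops, such that $\ell_e\ge d(o_P,o_{P'})$ for each edge $e$ joining $P$ to $P'$.

Each part must be of one of two kinds.

- A *plain* part is a single vertex, placed at $o_P$, and has $\tau_P=0$.
- A *composite* part is tame and has $\beta/2\le c(\delta P)\le\beta$. Its vertices are within distance $2\tau_P$ of $o_P$, and all edges of $H$ at $P$ have length at least $\tau_P$.

For a vertex $P$ of $H$, let $\rho_P=\inf\{\rho>0:\mathrm{vol}(P,\rho)>\sigma\rho\}$. Call $P$ *dense* if $\rho_P<\infty$.

**LEMMA 5.3.** *Suppose that $H$ has a dense vertex. Then there are a vertex set $Z$ of $H$ and radii $0<t_0\le t$ with the following properties, where $D(P)=\mathrm{dist}_H(Z,P)$, $\mathrm{vol}(r)=\mathrm{vol}(Z,r)$, and $\partial(r)=\partial(Z,r)$.*

*(a) $\partial(r)>\beta$ for $t_0\le r<t$, while $\partial(t)\le\beta$. Also $|Z_t|\ge2$.*

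*(b) $\mathrm{vol}(t_0)\ge1.1\beta t_0$, and $Z$ has a spanning tree of total $H$-distance at most $10\,\mathrm{vol}(t_0)/\beta$.*

*(c) If $P\in Z_t$ and $\rho\le D(P)/2$, then $\mathrm{vol}(P,\rho)\le\sigma\rho$.*

*(d) If $P\in Z_t$, then $\tau_P\le\max\{2t_0,D(P)/2\}$.*

PROOF. Go through the dense vertices by increasing $\rho_P$. Make $P$ a *seed* unless an earlier seed is within distance $2\rho_P$. The balls of radius $\rho_P$ around the seeds are disjoint and have volume at least $\sigma\rho_P$.

Let a time $r$ increase from zero, with all vertices initially asleep. A seed $P$ that is still asleep wakes at time $\rho_P$. A sleeping composite part $P$ also wakes if, at a time $r\le\tau_P$, it is within distance $2r$ of an awake vertex. Awake vertices within distance $2r$ of each other are joined, and the resulting components are *clusters*.

Stop at the first time $t$ at which, after all wakings and mergers, some cluster $Z$ has $\partial(Z,t)\le\beta$. Let $t_0$ be the time of the last waking or merger within $Z$.

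(a) The first two claims hold by construction. If $Z_t=\{P\}$, then $P$ is a seed with $\rho_P\le t$. But its volume grows at rate at most $\beta$ until slightly beyond radius $t$, a contradiction. In particular, $t>0$.

(b) Within $Z$, let $T_s$ be the sum of the waking times under the rule for seeds, $T_c$ the sum under the rule for composite parts, and $T_m$ the sum of the merger times. Regard each waking as creating a new cluster, and each merger as joining two. A waking under the second rule is followed at once by a merger, so $T_c\le T_m$ and $t_0\le T_s+T_m$. There is one more waking than there are mergers. Thus the number of clusters inside $Z$, integrated up to time $t_0$, is $t_0+T_m-T_s-T_c$.

Consider the union of the balls of radius $r$ around the members of $Z$ awake at time $r$. Its volume grows at rate at least $\beta$ per cluster, and it jumps at wakings. When $P$ wakes at time $r$ under the second rule, its ball of radius $r/2$ was previously uncovered and has volume at least $\beta r/4$. These half-balls have disjoint interiors, because edges at $P$ have length at least $\tau_P\ge r$. Therefore
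$$\mathrm{vol}(t_0)\ge\beta(t_0+T_m-T_s-T_c)+\beta T_c/4\ge\beta(t_0+T_m/4-T_s).$$
The disjoint seed balls also give $\mathrm{vol}(t_0)\ge25\beta T_s$. Adding one twentieth of this inequality yields
$$1.05\,\mathrm{vol}(t_0)\ge\beta\big(t_0+(T_m+T_s)/4\big)\ge1.25\,\beta t_0.$$
The mergers supply a spanning tree of total distance at most $2T_m$, which proves (b).

(c) Suppose that $\rho_P<D(P)/2$. Some seed within distance $2\rho_P<D(P)$ of $P$ is awake by time $\rho_P$. It is within distance $2t$ of $Z$, so it belongs to $Z$. This contradicts the definition of $D(P)$.

(d) Let $P$ be composite. If $P\in Z$ woke as a seed, then $\tau_P\le\rho_P\le t_0$. If it woke under the second rule, another vertex is within distance $2t_0$, so $\tau_P\le2t_0$. If $P\in Z_t\setminus Z$, it is still asleep at time $t$. Then $\tau_P>t_0$ implies $D(P)>2\min\{\tau_P,t\}$, and hence $\tau_P<D(P)/2$.

Finally, if $t_0=0$, then $Z$ is one vertex whose edges have total capacity more than $\sigma$. Replacing $t_0$ by a small positive number preserves (a)–(d). □

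### 5.4 Removing the Region

Let $E(G)=\sum_{e=xy}c_e\,d(x,y)$, and let $\mathrm{vol}(H)=\sum_ec_e\ell_e$.

**PROPOSITION 5.4.** *There is an absolute constant $C'$ such that, in every state, some flow solves $b$ at cost at most $3E(G)+C'L\,\mathrm{vol}(H)$.*

Theorem 4.1 follows by reducing the charges modulo $s$, making every vertex a plain part, and taking $\ell=d$.

PROOF. We use induction on the number of parts. If $H$ has no dense vertex, then every part is tame, and so is the whole vertex set of $G$. Lemma 5.2 and Gale's theorem give a flow of cost at most $2E(G)$.

Otherwise apply Lemma 5.3 and put $Y=Z_t$. The next coarse graph $H'$ is obtained by contracting $Y$ and lengthening each edge that leaves $Y$ from a part $P$ by $D(P)$. These edges then have length more than $t$, and
$$\mathrm{vol}(H')\le\mathrm{vol}(H)-\Delta,\qquad\text{where }\Delta=\mathrm{vol}(t)-t\,c(\delta Y).$$
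We remove from $G$ only as much of $Y$ as this saving can pay for.

*Step 1: Choosing what to remove.* We find $r\in[t_0,t]$ with
$$\partial(r)\le3\beta,\qquad\beta r\le\mathrm{vol}(r)\le101\Delta. \tag{5}$$
The lower bound on $\mathrm{vol}(r)$ holds throughout $[t_0,t]$, by (a) and (b).

**Case A:** $\Delta\ge\beta t/100$. Take $r=t$. Then $\mathrm{vol}(t)\le\Delta+\beta t\le101\Delta$.

**Case B:** $\Delta<\beta t/100$. Let $t_1\in[t_0,t]$ be the largest radius with $\mathrm{vol}(t_1)\ge1.1\beta t_1$. By (a),
$$\Delta\ge\mathrm{vol}(t)-\beta t\ge\mathrm{vol}(t_1)-\beta t_1\ge\beta t_1/10.$$
So $t_1<t/10$, and $\mathrm{vol}(R)\le1.1\beta R$ for $R\in[t_1,t]$. By averaging, some $r\in[t_1,2t_1)$ satisfies Eq. (5).

In both cases put $X=Z_r$. Each edge of $H$ touching $X$ lies inside the ball or contributes to $\partial(r)$, so
$$\sum_{e\text{ touching }X}c_e\min\{\ell_e,2r\}\le\mathrm{vol}(r)+2r\,\partial(r)=O(\Delta). \tag{6}$$

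Glue the centers of the parts in $Z$ into one point $o$, along the tree from (b). This costs at most $5s\,\mathrm{vol}(r)/\beta=O(L\Delta)$. From now on, $d$ denotes the glued distance, which does not increase $E(G)$. Every vertex $x$ of a part $P\in Y$ satisfies
$$d(x,o)\le2\tau_P+D(P). \tag{7}$$

*Step 2: Dividing $X$ into blocks.* Put $r_0=r$. For $j\ge1$, choose $r_j\in[2^{-j}r,2^{1-j}r)$ at which $\partial$ is at most its average over this interval. Then $\sum_{j\ge0}2^{-j}r\,\partial(r_j)=O(\Delta)$.

The shells $K_j=\{P:r_{j+1}<D(P)\le r_j\}$ partition $X\setminus Z$. With $\rho_j=2^{-j}r/24$, each $P\in K_j$ has $12\rho_j<D(P)\le48\rho_j$. By (c), Lemma 5.1 applies to $K_j$ with radius $\rho_j$. The *blocks* are the resulting cells, the remainders, and the composite parts in $Z$. The plain parts in $Z$ already lie at $o$.

Define
$$T=\sum_{\text{blocks }B}\ \sum_{e\in\delta B}c_e\,d(x_e,o),$$
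where $x_e$ is the endpoint of $e$ in $B$. We claim that $T=O(L\Delta)$, and we bound the two terms of Eq. (7) separately.

For the first term, (d) gives $\tau_P\le\min\{\ell_e,2r\}$ for each edge $e$ at a part $P\in X$. So this term contributes $O(\Delta)$, by Eq. (6). For the second term, edges leaving shells contribute $O(\Delta)$, by the choice of the $r_j$. Edges carved inside $K_j$ contribute at most $48L\sum_{e\subseteq K_j}c_e\min\{\ell_e,2r\}$. These amounts sum to $O(L\Delta)$, again by Eq. (6).

*Step 3: Emptying the blocks.* We first show that each cell or crumb lies in a tame set. Every part in $Y\setminus Z$ is tame, since a plain one has cut at most $\sigma$ by (c).

Suppose that the cell or crumb lies within distance $2\rho_j$ of $u\in K_j$. In $H[X]$, choose a radius in $[2\rho_j,4\rho_j)$ at which $\partial(u,\cdot)\le2\sigma$, and let $Q$ be the vertex set of this ball. Its cut in $G$ is at most $2\sigma+3\beta\le\theta$.

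In $H[Q]$, we have $\mathrm{vol}(u,R)\le2\sigma R$ for all $R$. Now take any $P\in Q$. If $R\ge4\rho_j$, then $\mathrm{vol}(P,R)\le\mathrm{vol}(u,2R)\le\theta R$. If $R<4\rho_j$, then (c) applies, because $D(P)\ge8\rho_j$. Hence $Q$ is tame.

By Lemma 5.2, every set $U$ of vertices of $G$ inside a cell, a crumb, or a composite part has $|b(U)|\le2c(\delta U)$.

If $U$ lies in a remainder, let $U_i$ be its intersection with the $i$th crumb, and let $y_i$ be the capacity of the edges of $\delta U$ at $U_i$. Then $|b(U_i)|\le2y_i+1/500$. Since $b(U_i)$ is an integer, $|b(U_i)|\le3y_i$. Summing shows that $|b(U)|\le3c(\delta U)$.

Apply Gale's theorem to each block, with everything outside it as the sink, and redirect the edges leaving the block to $o$. This carries all charges in $X$ to $o$ at cost at most $3E(G[X])+3T$.

*Step 4: The next state.* Obtain $G'$ by contracting all vertices in $X$ to one vertex $h$ placed at $o$. Its charge is the residue of $b(X)$ of least absolute value. Eq. (3) is preserved, and
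$$E(G')\le E(G)-E(G[X])+T.$$
The parts outside $Y$ remain valid. What is left of $Y$ becomes one part with center $o$. The lengths of $H'$ are admissible because $d(o,o_P)\le D(P)$.

In Case A, the new part is the plain part $\{h\}$.

In Case B, we declare it composite with $\tau=t$, and check the requirements. Its edges have length more than $t$. Its cut is $c(\delta Y)=(\mathrm{vol}(t)-\Delta)/t\in[0.99\beta,\beta]$. By (d), every $P\in Y$ has $\tau_P\le t/2$, so Eq. (7) places all its vertices within distance $2t$ of $o$.

It remains to check tameness. The vertex $h$ is tame, as its cut is at most $3\beta$. Take $H[Y]$, contract $X$ to $h$, and lengthen each edge leaving $X$ from a part $P$ by $D(P)$. Distances from $h$ in this graph are given by $D$. The volume around $h$ is at most $3\beta R$ for $R\le r$ and at most $3\beta r+1.1\beta R$ for $r\le R\le t$. It grows at rate at most $\beta$ afterward. So it is always at most $5\beta R$.

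For another vertex $P$ and $R>D(P)/2$, the ball of radius $R$ around $P$ lies in the ball of radius $3R$ around $h$, and has volume at most $15\beta R$. For $R\le D(P)/2$, its volume is at most $\sigma R+3\beta R$, by (c). Both bounds are below $\theta R$, so the new part is tame.

Since $|Y|\ge2$, the new state has fewer parts. By induction, the total cost is at most
$$O(L\Delta)+3E(G[X])+3T+3E(G')+C'L\,\mathrm{vol}(H')$$
$$\le\ 3E(G)+C'L\,\mathrm{vol}(H)+O(L\Delta)-C'L\Delta.$$
The implicit constant does not depend on $C'$, so a sufficiently large $C'$ completes the proof. □

## 6 DISCUSSION

When the panel size divides the population size, the two sources of variance reduction distinguished in [2] have very different strength. Positive correlation can beat stratification by an unbounded factor. Negative correlation can beat it by a factor of order $\log\min\{k,n/k\}$, and by no more. Three questions remain open.

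*Indivisibility.* Our results assume that $k$ divides $n$. Otherwise strata of exactly one seat do not exist, and the price may depend on how seats are rounded. Which rounding rules keep it logarithmic?

*Constants.* The constants in our proofs are far too loose to guide the design of an actual panel. For $s=3$, Example 3.2 shows that the price can be at least $16/15$, and Theorem 4.3 bounds it uniformly in $k$. What is its supremum?

*Beyond variance.* Organizers also care about rare events, such as a minority winning a majority of the seats. Can a single lottery over stratifications approximately reproduce the tail bounds of a given negatively correlated algorithm?
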